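# Activation Sharing in the Feedback Path Has a Critical Depth in Homogeneous Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation Sharing in Feedback Path (ASFP) updates forward weights with true activations and feedback weights with activations of an earlier layer. We ask whether there is a depth beyond which this rule cannot stay at a solution it has already found. We study continuous-time training with weight decay $\lambda$ in positively homogeneous networks, such as ReLU networks without biases, shortcuts or normalization. For block size two, the critical depth is exactly eleven blocks, or 23 layers. From this depth on, for all widths and datasets, every equilibrium with zero hinge loss and output weights satisfying $\lambda\|W_L\|^2<1$ is unstable. With ten blocks or fewer, stable examples exist. Above the threshold and for small decay, we construct exact solutions whose weights oscillate forever while the network function stays fixed. The instability extends to squared and cross-entropy losses at differentiable, well-conditioned equilibria that fit the data closely. In linear networks with whitened inputs, squared loss and small decay, almost every trajectory either tends to zero or has no limit.

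## 1 Introduction

Backpropagation needs feedback weights that copy the forward weights. Feedback Alignment [2] avoids the copy by keeping the feedback weights fixed. The Kolen-Pollack rule [3, 4] gives both sets of weights the same update and lets weight decay erase their difference. The ASAP algorithm of Woo et al. [1] also uses a common update, but computes it from an earlier activation shared by a block of layers.

Appendix B of [1] introduces a variant, ASFP, in which only the feedback weights use the shared activation. Although its forward updates use the correct activations, its reported CIFAR-10 accuracy is 61.45% on ResNet-18 and 31.7% on ResNet-34. Local classifiers restore most of the accuracy. Woo et al. suggest that the mismatch between the two updates is responsible. This raises a mathematical question: does the mismatch impose a depth limit that no choice of width or data can remove?

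The closest theory concerns other rules. Baldi et al. [5] and Girotti et al. [6] prove convergence of Feedback Alignment in scalar and diagonal linear networks of any depth, using algebraic relations between layers. Homogeneity gives conservation laws in ReLU networks under gradient flow [7] and under Feedback Alignment [8]. Kunin et al. [9] study fixed points of alignment rules in a small linear model. Ninou et al. [10] prove an instability caused by sign-flipped plasticity in two-layer linear networks, and Vastola [11] analyzes one caused by intermittent gradients. Those two thresholds depend on quantities such as width ratios and input variance. We know of no earlier stability analysis of ASFP.

We show that the scales of the layers obey a closed system of equations that contains neither the data nor the widths. This gives an exact critical depth for nonlinear networks with hinge loss (Section 3). We then treat smooth losses (Section 4) and other sharing patterns (Section 5). Finally, we show that the unstable scale modes are absent in ASAP and with local classifiers (Section 6). The method borrows two ideas from control theory [12]: studying motions that leave the output constant, known as zero dynamics, and recovering their eigenvalues in a limit of high gain.

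## 2 ASFP in homogeneous networks

We consider a network $h_0=x$, $h_l=\phi_l(W_lh_{l-1})$ for $1\le l\le L$, where $\phi_L$ is the identity. Each $\phi_l$ is continuous and piecewise linear with finitely many pieces, and $\phi_l(ry)=r\phi_l(y)$ for $r>0$. This includes ReLU, leaky ReLU and pooling. The vector $f$ collects the outputs on a finite training set, $\ell(f)$ is a convex loss, and $e\in-\partial\ell(f)$ is the error. Norms are Euclidean or Frobenius norms.

On each sample, the error is propagated by $\delta_L=e$ and $\delta_{l-1}=(\phi_{l-1}')^TB_l^T\delta_l$. With weight decay $\lambda>0$, the continuous-time ASFP rule is

$$\dot W_l=\sum\delta_lh_{l-1}^T-\lambda W_l,\qquad \dot B_l=\sum\delta_l\,\psi_l(h_{s(l)})^T-\lambda B_l. \tag{1}$$

The sums run over the samples, and $B_l$ exists for $l\ge2$. The fixed maps $\psi_l$ match dimensions and satisfy the same assumptions as $\phi_l$. All three matching methods in Appendix D.2 of [1] are of this kind.

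A *sharing pattern* is a nondecreasing function $s$ with $s(1)=0$ and $0\le s(l)\le l-2$ for $l\ge2$. Applying equations (39)–(42) of [1] from the input to the output gives the *standard pattern with $M$ blocks*:

$$L=2M+1,\qquad s(2m)=s(2m+1)=2m-2\quad(1\le m\le M).$$

From now on, time is measured in units of $1/\lambda$. With $\theta=(W,B)$ and $g=e/\lambda$, equation (1) becomes

$$\dot\theta=U(\theta)g-\theta, \tag{2}$$

where $U(\theta)$ is a linear map. At a kink, $U(\theta)$ may be any convex combination of the maps given by the active linear pieces.

A solution is an absolutely continuous curve that satisfies (2) almost everywhere for some admissible $U$ and $e$. An equilibrium is a constant solution. It is *unstable* if some neighborhood of it is left by solutions that start arbitrarily close to it.

### 2.1 Dynamics of the layer scales

Multiply $W_l$ by $u_l>0$, $B_l$ by $v_l>0$, and $g$ by $\gamma$. Write $u_{<l}=\prod_{j<l}u_j$, and define $u_{\le l}$ and $v_{>l}$ in the same way. The active pieces do not change. The activation $h_l$ is multiplied by $u_{\le l}$ and the error $\delta_l$ by $\gamma v_{>l}$. Hence the $W_l$ and $B_l$ components of $U(\theta)g$ are multiplied by

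$$\gamma\,v_{>l}\,u_{<l}\qquad\text{and}\qquad\gamma\,v_{>l}\,u_{\le s(l)}. \tag{3}$$

At an equilibrium, $U(\theta)g=\theta$. Therefore the rescaled weights solve (2) whenever the error $\gamma e$ is admissible and

$$\dot u_l+u_l=\gamma\,v_{>l}\,u_{<l},\qquad \dot v_l+v_l=\gamma\,v_{>l}\,u_{\le s(l)}. \tag{4}$$

The network function is unchanged on $\mathcal M=\{(u,v)>0:\prod_lu_l=1\}$. The unique $\gamma$ that keeps (4) on $\mathcal M$ is

$$\gamma=L\Big/\sum_l v_{>l}\,u_{<l}/u_l. \tag{5}$$

We call (4)–(5) on $\mathcal M$ the *scale system*. It depends only on the sharing pattern. The original equilibrium corresponds to the point $\mathbf 1$, where all coordinates and $\gamma$ equal one.

## 3 Critical depth of ASFP

In this section, we use scalar outputs, labels $y_i=\pm1$ and the hinge loss $\ell=\sum_i\max(0,1-y_if_i)$. For this loss, the scale system gives exact solutions of (1).

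### 3.1 Mathematical proof that the critical depth is eleven blocks

**Theorem 1.** *Consider the standard pattern with $M$ blocks and the hinge loss.*

1. *If $M\ge11$, then for every network of Section 2, every dataset and every $\lambda>0$, every equilibrium with zero loss and $\lambda\|W_L\|^2<1$ is unstable.*
2. *For $M\ge11$ there is a constant $\Gamma_M$, depending only on $M$, with the following property. Take an equilibrium with zero loss and $\lambda\|W_L\|^2\le1/\Gamma_M$. For almost every $(u,v)\in\mathcal M$ with coordinates in $[1/2,2]$, the rescaled weights start a solution that exists for all time, is bounded, always computes the same function, and does not converge.*
3. *If $1\le M\le10$ and $\lambda<1$, some ReLU network and dataset have an asymptotically stable equilibrium with zero loss and $\lambda\|W_L\|^2<1$.*

We first determine the spectrum of the scale system and then prove that its trajectories are bounded. We use the following standard consequence of the invariant manifold theorem [13, Theorem III.7] and the covering argument in [14].

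**Lemma 1.** *For a smooth vector field, every equilibrium whose linearization has an eigenvalue with positive real part is unstable. The initial points whose trajectories converge to any such equilibrium form a set of measure zero.*

Let $(a,b,c)$ denote a perturbation of $(u,v,\gamma)$ at $\mathbf 1$. A mode of (4) with exponent $\mu$ satisfies

$$(\mu+1)a_l=c+\sum_{j>l}b_j+\sum_{j<l}a_j,\qquad(\mu+1)b_l=c+\sum_{j>l}b_j+\sum_{j\le s(l)}a_j. \tag{6}$$

We define polynomials by

$$a_1(z)=1,\qquad a_l(z)=a_{l-1}(z)+z\sum_{s(l)<j<l}a_j(z),\qquad p(z)=\sum_{l=1}^La_l(z). \tag{7}$$

**Lemma 2.** *Let $\mu\ne-1,-2$ and $z=1/((\mu+1)(\mu+2))$. The solutions of (6) are the multiples of*

$$a_l=a_l(z),\qquad b_l=a_l-(\mu+2)(a_l-a_{l-1}),\qquad c=(\mu+2)a_L(z)-p(z). \tag{8}$$

*The number $\mu$ is an eigenvalue of the scale system at $\mathbf 1$ if and only if $p(z)=0$. The scale system has no other equilibrium.*

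*Proof.* Subtract the two equations of (6), and also subtract consecutive equations for $a$. This gives

$$(\mu+1)(a_l-b_l)=\sum_{s(l)<j<l}a_j,\qquad(\mu+2)(a_l-a_{l-1})=a_l-b_l.$$

Together with the equation for $a_L$, these are equivalent to (6), and they yield (7) and (8).

A perturbation is tangent to $\mathcal M$ exactly when $\sum a_l=0$. In that case, summing the equations for $a$ shows that $c$ is the linearization of (5). This proves the eigenvalue criterion.

At any equilibrium of (4), the logarithms of $(u,v,\gamma)$ solve (6) with $\mu=0$. Since $p(1/2)>0$, the constraint $\sum\log u_l=0$ forces them to vanish. $\square$

We call a pattern *supercritical* if its scale system has an eigenvalue with positive real part.

The solution (8) at $\mu=0$ also provides a symmetry. Denote it by $(\alpha,\beta,\chi)$ and put $A=\sum\alpha_l$, so that $\chi=2\alpha_L-A$. Equation (7) gives $\alpha_l>0$. With $\beta_1=\alpha_1$, equation (6) and the monotonicity of $s$ give $2\beta_l\ge\beta_{l-1}$, so $\beta_l>0$ as well. Let $\Lambda_r$ multiply $W_l$ by $r^{\alpha_l}$ and $B_l$ by $r^{\beta_l}$. By (3) and (6),

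$$f(\Lambda_r\theta)=r^Af(\theta),\qquad U(\Lambda_r\theta)\,r^\chi g=\Lambda_rU(\theta)g. \tag{9}$$

The same rescaling of $(u,v,\gamma)$ preserves (4).

**Lemma 3.** *The standard pattern is supercritical for $M\ge11$. For $M\le10$, all eigenvalues of its scale system have negative real part.*

*Proof.* Put $F=1+3z+z^2$ and $\tilde F=(2+4z+z^2)/(2+z)$. Equation (7) gives $a_{2m}=(1+z)F^{m-1}$ and $a_{2m+1}=F^m$. Summing the geometric series,

$$z(3+z)\,p(z)=(2+z)(F^M\tilde F-1). \tag{10}$$

Write $\xi=1/z=-x-iy$, where $y\ge0$ after conjugation. Since $(\mu+\frac32)^2=\xi+\frac14$, one of the two corresponding values of $\mu$ has nonnegative real part exactly when

$$y^2\ge9(2+x). \tag{11}$$

Strict inequality corresponds to positive real part. In the region (11), $\rho=|\xi|^2\ge4$. A zero of $p$ in this region has $y>0$, because $p$ is positive for $z>0$.

We first examine the moduli. Direct expansion gives

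$$\begin{aligned}\rho^2(|F|^2-1)&=(7-6x)\rho+4x^2-6x+1,\\ \rho^2|1+z/2|^2(|\tilde F|^2-1)&=(\tfrac{11}4-3x)\rho+2x^2-2x+\tfrac14.\end{aligned}$$

For $x\le0.9$ and $\rho\ge4$, the right sides are at least $4x^2-30x+29>0$ and $2x^2-14x+\frac{45}4>0$. At $x=7/6$ they equal $-\frac59$ and $\frac{23}{36}-\frac34\rho$. Thus, for $\rho\ge4$,

$$|F^M\tilde F|>1\ \text{ if }x\le0.9,\qquad|F^M\tilde F|<1\ \text{ if }x=7/6. \tag{12}$$

We next examine the phase. Factor $F$ and $\tilde F$, and use $\log(1+rz)=\int_0^rdt/(\xi+t)$. For $y>0$, a continuous argument of $F^M\tilde F$ is

$$\Phi(x,y)=\int\frac{y\,\big(Mm(t)+\tilde m(t)\big)}{y^2+(t-x)^2}\,dt,$$

where

$$m=1_{[0,(3-\sqrt5)/2]}+1_{[0,(3+\sqrt5)/2]},\qquad\tilde m=1_{[0,\,1-1/\sqrt2]}+1_{[1/2,\,1+1/\sqrt2]}.$$

These functions have integrals $3$ and $3/2$, so

$$0<\Phi\le(3M+\tfrac32)/y. \tag{13}$$

Suppose that $M\le10$ and $p$ has a zero in the region (11). By (10), $\Phi\ge2\pi$ there. Hence $y\le31.5/(2\pi)<5.02$, and (11) gives $x<0.81$. This contradicts (12).

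Now let $M\ge11$. For $0.9\le x\le7/6$,

$$\int(t-x)^2m=6-7x+3x^2\le2.13,\qquad\int(t-x)^2\tilde m=\tfrac{13}8-\tfrac{11}4x+\tfrac32x^2\le0.46.$$

Using $y/(y^2+d^2)\ge1/y-d^2/y^3$ and $5.34^3>152$, we obtain

$$\Phi(x,5.34)\ge M\Big(\frac3{5.34}-\frac{2.13}{152}\Big)+\frac{1.5}{5.34}-\frac{0.46}{152}>0.547M+0.277\ge6.294>2\pi.$$

By (13), $\Phi(x,3M+2)<2\pi$.

Consider the rectangle $[0.9,7/6]\times[5.34,3M+2]$. The function $|F^M\tilde F|-1$ has opposite signs on its vertical sides, and $\Phi-2\pi$ has opposite signs on its horizontal sides. By the Poincaré–Miranda theorem [15], two continuous functions with these sign conditions have a common zero. By (10), this is a zero of $p$. It satisfies (11) strictly, since $5.34^2>28.5=9(2+\frac76)$. $\square$

The next two lemmas hold for every sharing pattern. For a coordinate $w$ of $(u,v)$, we write $w^+=\dot w+w$ for its update and $I(w)=\int_0^1w^+dt$.

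**Lemma 4.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that a positive solution of (4), with any $\gamma(t)>0$, has all coordinates at most $1$ on $[0,1]$. If $I(w)\ge\varepsilon$ for one coordinate, then all coordinates are at least $\eta$ at time $1$.*

*Proof.* Variation of constants gives $w(t)\ge\frac13\int_0^tw^+$ on $[0,1]$, and hence $\int_0^1ww^+\ge I(w)^2/6$. Set $v_1=u_1$. Since all coordinates are at most one and $s$ is nondecreasing, (4) gives

$$u_{l-1}u_{l-1}^+=v_lu_l^+\le u_l^+\le v_l^+,\qquad v_lv_l^+\le v_{l-1}^+\qquad(l\ge2).$$

Integrating,

$$I(u_l)\ge I(u_{l-1})^2/6,\qquad I(v_l)\ge I(u_l),\qquad I(v_{l-1})\ge I(v_l)^2/6.$$

The last two inequalities carry a lower bound from any coordinate to $u_1$. The first two carry it from $u_1$ to every coordinate. Finally, $w(1)\ge I(w)/3$. $\square$

**Lemma 5.** *Trajectories of the scale system that start in a compact subset of $\mathcal M$ exist for all positive time and remain in a common compact subset of $\mathcal M$.*

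*Proof.* By (5), $\sum_lu_l^+/u_l=L$, so each $u_l$ changes at most exponentially. Also $v_l^+=u_l^+/\prod_{s(l)<j<l}u_j$ and $\dot v_l\ge-v_l$. This proves existence for all time.

Let $\omega(w)>0$ be the exponent $\alpha_l$ or $\beta_l$ of the coordinate $w$, and put $r(t)=\max_ww(t)^{1/\omega(w)}$. Choose $\varepsilon\in(0,\frac12)$ so small that

$$(\tfrac12+\varepsilon)^{1/\max\omega}\le(1-\varepsilon)^{1/\min\omega}=:\vartheta.$$

Take $\eta$ from Lemma 4 and set $r_0=\eta^{-L/A}$.

Let $\bar r$ be the maximum of $r$ on an interval $[t,t+1]$, and suppose $\bar r>r_0$. Rescale the solution by $\Lambda_{1/\bar r}$, so that its coordinates are at most one on this interval. Every rescaled coordinate has integrated update below $\varepsilon$. Otherwise, Lemma 4 would give $\prod u_l(t+1)\ge\eta^L\bar r^A>1$ for the original solution.

All rescaled coordinates therefore end below $\frac12+\varepsilon$. The coordinate that reaches one must have started above $1-\varepsilon$. It follows that $r(t+1)\le\vartheta\bar r\le r(t)$. By induction over unit intervals,

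$$r(t)\le\max(r_0,r(0))/\vartheta\qquad(t\ge0).$$

Thus all coordinates are bounded above. Since $\prod u_l=1$, the $u_l$ are also bounded away from zero. The identity $\sum u_l^+/u_l=L$ then shows that, on every unit interval, some $u_l$ has integrated update bounded away from zero. After one fixed rescaling, Lemma 4 bounds all coordinates away from zero for $t\ge1$. For $t\le1$, we have $w(t)\ge w(0)/3$. $\square$

We can now prove Theorem 1. At zero hinge loss, the admissible errors are $e_i=q_iy_i$, where $0\le q_i\le1$ and $q_i=0$ unless $y_if_i=1$. Taking the inner product of the equilibrium equation for $W_L$ with $W_L$ gives

$$\lambda\|W_L\|^2=\sum_ie_if_i=\sum_iq_i. \tag{14}$$

Hence $\gamma e$ is admissible whenever $0\le\gamma\le1/(\lambda\|W_L\|^2)$. Within this range, every trajectory of the scale system gives a solution of (1).

Every $W_l$ is nonzero because $f\ne0$. Every $B_l$ is nonzero because otherwise $W_1$ would receive no update and would vanish. Distances between scales are therefore comparable to distances between weights.

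For part 1, the admissible range contains a neighborhood of $\gamma=1$, so the claim follows from Lemmas 1 and 3.

For part 2, let $\Gamma_M$ bound (5) on the compact set given by Lemma 5. The solutions are then valid for all time. By Lemma 2, a convergent one must tend to $\mathbf 1$. By Lemma 1, this happens only on a set of measure zero.

For part 3, take width one, $\psi_l$ equal to the identity, and the single sample $x=y=1$. Setting all weights to one gives an equilibrium with $e=\lambda$. Nearby, the full dynamics is (4) with $f=\prod u_l$, and

$$\frac d{dt}\log f=\gamma\sum_lv_{>l}u_{<l}/u_l-L.$$

This is close to $L(1/\lambda-1)>0$ when $f<1$, and it equals $-L$ when $f>1$. Velocities are locally bounded, so a nearby solution reaches $\mathcal M$ after moving at most a constant times its initial distance. It then stays on $\mathcal M$ and follows the scale system, which is asymptotically stable by Lemma 3. $\blacksquare$

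### 3.2 Existence of the equilibria

The equilibria in Theorem 1 exist at every depth. For example, take the standard basis vectors as inputs, arbitrary labels $y$, ReLU activations with the choice $\phi'(0)=0$, and identity maps $\psi_l$. Then $W_l=B_l=I$ for $l<L$ and $W_L=B_L=y^T$ form such an equilibrium for small $\lambda$, with $e=\lambda y$.

They also occur, with suitable $\psi_l$, for any dataset on which some weights $W^\circ$ have zero hinge loss. Let $\lambda\|W^\circ\|^2<2/3$, and let $W^*$ minimize $\ell+\frac\lambda2\|W\|^2$. Set $B=W^*$, and let $\psi_l$ be a frozen copy of layers $s(l)+1,\dots,l-1$ of $W^*$. The first-order condition for this nonsmooth minimum [16] is then the equilibrium equation (1).

Comparison with $W^\circ$ shows that every margin $y_if_i$ exceeds $2/3$ and that $\lambda\|W^*\|^2<2/3$. A margin below one would force $e_i=y_i$, which contradicts the first equality in (14). So the loss is zero and Theorem 1 applies. With eleven blocks, even a global minimizer at which ASFP computes the backpropagation update exactly is unstable.

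## 4 Effect of the loss function

In this section, we show that the instability does not depend on the kink of the hinge loss.

### 4.1 Smooth losses in nonlinear networks

We call $\theta$ *regular* if one choice of linear pieces describes $f$ and $U$ near $\theta$. At such a point, define $\Theta=Df(\theta)\,U(\theta)$. The condition $\Theta+\Theta^T\succ0$ means that the update without decay reduces the loss for every nonzero error. If $f\ne0$, let $\bar\theta=\Lambda_r\theta$ be the normalization with $\|f(\bar\theta)\|=1$, and put $\bar\Theta=\Theta(\bar\theta)$.

**Theorem 2.** *Fix a network with a supercritical pattern, the training inputs, and $R>0$. There is $\varepsilon>0$ with the following property. For any convex $C^2$ loss and any $\lambda>0$, consider a regular equilibrium with $f\ne0$ such that*

$$\|\bar\theta\|\le R,\qquad\bar\Theta+\bar\Theta^T\succeq I/R,\qquad e=\nabla^2\ell(f)\,n\ \text{ for some }\|n\|\le\varepsilon\|f\|.$$

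*Then its linearization has an eigenvalue with positive real part.*

The last condition says that the fit is good. For squared loss, $n=y-f$. For softmax cross-entropy, $n$ can be the one-hot label of each sample divided by its predicted probability. As the cross-entropy tends to zero, this $n$ stays bounded and $\|f\|\to\infty$, so the condition holds for all sufficiently small losses.

*Proof.* Suppose that there are counterexamples with $\varepsilon\to0$. By (9), we can conjugate each system by $\Lambda_r$ and assume $\theta=\bar\theta$. The derivative of $g$ with respect to $f$ is then $-K$ for a symmetric $K\succeq0$. Moreover, $g=Kn$ for a rescaled $n$ with $\|n\|\le\varepsilon$.

Put $C=Df$ and $N=(I+K)^{-1}$. Let $Q$ be the derivative of $U(\theta)g$ in $\theta$ with $g$ fixed. Homogeneity gives $\Theta g=C\theta=Lf$, so $g$ is bounded. Locally, $f$ and $U$ belong to a finite list of polynomials. Hence $C$, $U$ and $Q$ are bounded too. Since $0\preceq N\preceq I$, we can pass to a subsequence along which $\theta,g,C,U,Q,N$ all converge.

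The linearization of (2) is $Q-I-UKC$. By taking a Schur complement, its eigenvalues are the zeros of

$$D(\mu)=\det\begin{pmatrix}(\mu+1)I-Q&-U\\(I-N)C&N\end{pmatrix}. \tag{15}$$

Let $\mu_*$ be an eigenvalue of the scale system with positive real part, and take $(a,b,c)$ from (8). Apply the matrix in (15), at $\mu=\mu_*$, to the vector with components $(a_lW_l,b_lB_l)_l$ and $cg$.

The first block row gives zero by (3) and (6). Since $\sum a_l=0$, the second gives $cNg=c(I-N)n$, which tends to zero. The vector has a nonzero limit, because $a_1=1$ and $\|f\|=1$ keeps $W_1$ away from zero. Thus the limiting polynomial $D$ vanishes at $\mu_*$.

This polynomial is not identically zero. For large real $\mu$, the matrix

$$S=C((\mu+1)I-Q)^{-1}U=\Theta/\mu+O(\mu^{-2})$$

has positive definite symmetric part. The relevant Schur complement in (15) is $N+(I-N)S$. If it annihilates $x$, then $w=x-Sx$ satisfies $Nw=-Sx$ and $(I-N)w=x$. This gives $x^TSx=-w^T(I-N)Nw\le0$, so $x=0$.

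By Hurwitz's theorem on zeros of convergent holomorphic functions, the polynomials along the subsequence have zeros tending to $\mu_*$. This is a contradiction. $\square$

### 4.2 Squared loss in linear networks

For linear networks, we need no conditioning or fit assumption. Let all $\phi_l$ and $\psi_l$ be identity maps, so the input and hidden widths agree. As in Appendix A of [1], take whitened inputs and a linear target $T$. The loss is $\frac12\|T-H_L\|^2$, where $H_l=W_l\cdots W_1$ and $H_0=I$.

**Theorem 3.** *Consider this network with the standard pattern and $M\ge11$. For every $T$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, every nonzero equilibrium has an eigenvalue with positive real part. From almost every initialization, the weights either tend to zero or have no limit.*

*Proof.* Put $G=(T-H_L)/\lambda$ and $\Delta_l=B_{l+1}^T\cdots B_L^TG$. At an equilibrium, $W_l=\Delta_lH_{l-1}^T$ and $B_l=\Delta_lH_{s(l)}^T$. For odd $j<L$, this gives

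$$W_j=B_{j+1}^TB_{j+1},\quad B_{j+1}=B_{j+2}^TB_{j+2},\quad W_{j+1}=B_{j+1}W_j^T,\quad W_{j+2}=B_{j+2}W_j^TW_{j+1}^T.$$

Hence $W_j\succeq0$, and polar decomposition yields

$$B_{j+1}=W_j^{1/2},\quad W_{j+1}=W_j^{3/2},\quad B_{j+2}=O_jW_j^{1/4},\quad W_{j+2}=O_jW_j^{11/4},$$

where $O_j$ is an isometry on the range of $W_j$. If $j+2<L$, then $W_{j+2}\succeq0$ forces $O_j$ to be the identity on that range. So all weights below layer $L$ are positive powers of $W_1$, and a nonzero equilibrium has $W_1\ne0$.

Let $n$ be a unit eigenvector of $W_1$ with eigenvalue $r>0$, and put $n'=O_{L-2}n$. The equation for $W_L$ gives $Gn=r^\chi n'$. The equation for $W_1$ shows that $G^Tn'$ is parallel to $n$. Therefore $(n',n)$ is a singular pair of $T=H_L+\lambda G$, with singular value

$$\tau=\sigma+\lambda\sigma^{\chi/A},\qquad\sigma=r^A.$$

The last four layers give $A\ge(1+\frac6{11}+\frac4{11}+\frac{24}{121})\alpha_L>2\alpha_L$, so $\chi<0$. We have $(\tau-\sigma)\sigma^{|\chi|/A}=\lambda$, and $T$ has finitely many positive singular values. For small $\lambda$, the number $\kappa=\sigma/(\tau-\sigma)$ is consequently either very small or very large, uniformly over all equilibria.

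Now vary only the $nn^T$ component of each weight, and the $n'n^T$ component in layer $L$. This affine subspace is invariant. Its dynamics is (4) with $\gamma=(\tau-\sigma\prod u_l)/(\tau-\sigma)$, whose linearization is $c=-\kappa\sum a_l$. By (8), every solution $\mu\ne-1,-2$ of

$$(\mu+2)a_L(z)+(\kappa-1)p(z)=0,\qquad z=\frac1{(\mu+1)(\mu+2)},$$

is an eigenvalue.

For large $\kappa$, Lemma 3 and Hurwitz's theorem give a solution with positive real part. For small $\kappa$, the left side equals $\chi+\kappa A<0$ at $\mu=0$ and tends to $+\infty$ as $\mu\to+\infty$. It therefore has a positive zero. Lemma 1 completes the proof. $\square$

## 5 Effect of depth and block size

The proofs of parts 1 and 2 of Theorem 1 apply to every supercritical pattern, with the constant $\Gamma$ depending on the pattern. We now show that all sufficiently deep patterns with bounded lag $l-s(l)$ are supercritical, and that their instability is much faster than weight decay.

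**Theorem 4.** *For every $d$ there are $c_d>0$ and $L_d$ such that the scale system of every sharing pattern with $l-s(l)\le d$ and $L\ge L_d$ has an eigenvalue with $\operatorname{Re}\mu\ge c_d\sqrt L$. For a fixed block size $k$, meaning $s(l)=k\lfloor(l-2)/k\rfloor$ for $l\ge2$, it has eigenvalues*

$$\mu=(1\pm i+o(1))\sqrt{\frac{(k+1)L}{8\pi}}\qquad(L\to\infty).$$

*Proof.* Take any sequence of such patterns with $L\to\infty$. Put $m_l=l-1-s(l)$ and $t_l=L^{-1}\sum_{j\le l}m_j$. Evaluate (7) at $z=\zeta/L$, with $\zeta$ in a bounded set.

By induction, $|a_l|\le(1+d|\zeta|/L)^l$, so consecutive terms differ by $O(1/L)$. Hence

$$a_l=(1+\zeta m_l/L)\,a_{l-1}+O(L^{-2}),\qquad a_l=\exp(\zeta t_l)+O(1/L).$$

The points $t_l$ lie in $[0,d]$ and are at least $1/L$ apart. Along a subsequence, their empirical distribution converges to a probability measure $\nu$ without atoms. Then, locally uniformly,

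$$p(\zeta/L)/L\longrightarrow\int\exp(\zeta t)\,d\nu(t).$$

The limit is entire and of exponential type. If it had no zeros, Hadamard's factorization theorem would make it $\exp(b\zeta)$ for some $b$, and $\nu$ would have zero variance. So it has a zero $\zeta_0$, which cannot be real.

Hurwitz's theorem and Lemma 2 give eigenvalues with $\mu/\sqrt L\to\zeta_0^{-1/2}$, where we choose the square root with positive real part. Every sequence of patterns has such a subsequence, which proves the uniform bound.

For block size $k$, the numbers $m_l$ cycle through $1,\dots,k$. Thus $\nu$ is uniform on $[0,(k+1)/2]$, and we can take $\zeta_0=\pm4\pi i/(k+1)$. $\square$

In the original time units, the growth rate is at least $c_d\lambda\sqrt L$.

## 6 Comparisons with ASAP and local classifiers

We finally apply the same linearization to the two rules that outperform ASFP in Appendix B of [1]. These comparisons concern only the scale modes at fixed output. They make no claim about other directions in weight space.

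**ASAP.** Both weights now receive the same update, so both equations in (6) have the second right side. For $\mu\ne-1$ this forces $a_l=b_l$. Using $\sum a_l=0$,

$$(\mu+2)a_l+\sum_{s(l)<j<l}a_j=c.$$

In the standard pattern, the pairs $(j,l)$ in these sums are exactly the pairs within the triples $J_m=\{2m-1,2m,2m+1\}$. Each index belongs to at most two triples. Multiplying by $\bar a_l$, summing and taking real parts gives

$$(\operatorname{Re}\mu+2)\|a\|^2=\frac12\sum_m\Big(\sum_{l\in J_m}|a_l|^2-\Big|\sum_{l\in J_m}a_l\Big|^2\Big)\le\|a\|^2.$$

Hence $\operatorname{Re}\mu\le-1$ at every depth.

**Local classifiers.** Freeze layer 1, and give each two-layer block its own linear classifier with fixed feedback weights. No error passes between blocks, and the output of each classifier is held constant.

Consider the lowest block on which a mode is nonzero. Let $a_1,a_2,a_3$ perturb its two layers and its classifier, and let $b$ perturb its internal feedback weight. With $q=\mu+1$,

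$$qb=c,\quad qa_1=c+b,\quad qa_2=c+a_1,\quad qa_3=c+a_1+a_2,\quad a_1+a_2+a_3=0.$$

For $q\ne0$, elimination gives $3q^3+4q^2+3q+1=0$. All roots have negative real part by the Routh–Hurwitz criterion, since $4\cdot3>3\cdot1$. Again $\operatorname{Re}\mu\le-1$ at every depth.

## 7 Discussion

In ASFP, the forward and feedback updates of a layer differ by the gain of the layers that the shared activation skips. The resulting mismatch changes the error received by all earlier layers, which in turn changes their gains. With weight decay, this loop becomes unstable at a depth determined by the sharing pattern alone. Equalizing the updates, or stopping the error at block boundaries, removes these unstable modes. This gives one precise form to the suggestion in [1] that unequal updates are harmful in deep networks.

The results have several limits. The number eleven refers to the standard pattern of Section 2, and a different treatment of the first or last layer can change it. The ResNets in [1] contain shortcuts and batch normalization, so our theorems do not explain their measured accuracies. Theorem 2 does not cover equilibria at ReLU kinks. Finally, the oscillations in Theorem 1 preserve the network function. Whether typical trajectories of wide networks keep their fit after leaving an equilibrium remains open.
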